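# Online (0,1)-Matrix Completion: The Price of Causality Is Constant under Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online completion of a banded $(0,1)$-matrix. Each row is an electric vehicle with a parking window, a charging duration and a charging rate, and each column must be fixed before later arrivals are known. We give a deterministic algorithm whose load profile is weakly majorized by an absolute constant times *every* offline load profile. One schedule is therefore constant-competitive for all symmetric norms at once. Even for the peak alone, the best earlier ratio known to us was unbounded. We also determine, up to constant factors, what is achievable when the load must follow a varying supply slot by slot. If the supply is at most $\bar c$ and is enlarged by a factor $K\ge64$, the optimal factor by which waiting times grow is $\Theta(1+\log\bar c/\log K)$.

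## I. Introduction

Gale [1] and Ryser [2] used majorization to decide when a $(0,1)$-matrix with given line sums exists. Mo, Chen, You and Qiu [3] made majorization the objective. They showed that, for prescribed row sums, valley filling and peak shaving produce a profile that is flatter than every other attainable one. In electric vehicle (EV) charging, a single schedule is then optimal for all symmetric convex costs.

In that model, every EV is present throughout the horizon. Real EVs come and go, so the admissible positions form a banded pattern, and an EV is unknown until it arrives. Both features are raised as future directions in [3]. Together they rule out exact optimality [4]. The question is whether one causal schedule can still be nearly best for all measures of flatness.

Two difficulties stand in the way. First, an EV cannot exceed its charging rate, so extra power later does not make up for waiting too long. Controlling only the peak is the online machine minimization problem [5], for which the best ratio we know in the literature is doubly logarithmic in the optimal peak [8]. Second, an algorithm designed for the peak may keep its load high long after a short burst, which majorization forbids.

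Our contributions are as follows.

▷ We prove in Sections IV and V that a deterministic online algorithm is within an absolute constant of every offline schedule under weak majorization. The EVs may have different on/off charging rates.

▷ We introduce a ladder rule for deciding which EVs wait. Whenever it produces a high load, its history contains a certificate of congestion, even if the windows cross arbitrarily.

▷ We determine in Section VI the trade-off between extra supply and extra waiting under a varying supply. It shows that no constant guarantee exists in the elementwise order. We also show that the majorization guarantee fails with two windows per EV.

Section II reviews related work, Section III formulates the problems, and Section VII concludes. Most proofs are in the Appendix.

*Notation.* We write $\underline n=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. An interval is a finite set of consecutive integers. For a vector $\mathbf x$, let $\mathrm{top}_p(\mathbf x)$ be the sum of its $p$ largest elements, and let $x(X)=\sum_{t\in X}x_t$. Loads outside the horizon are zero.

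## II. Related Works and Preliminaries

### A. $(0,1)$-Matrix Completion

Feasibility under a banded pattern is a maximum flow problem [9]. With equal rates, the attainable load profiles are the integer points of a base polyhedron, so a least majorized one exists [10]. Causal allocation of a varying supply is studied for a common window in [11], and with deadlines and resource augmentation in [12]. We take the term "price of causality" from [13].

### B. Online Scheduling

Let $k$ be the optimal peak for unit rates. Chen, Megow and Schewior [6] obtained the ratio $O(\log k)$, and a constant for laminar or agreeable windows. The general ratio was improved to $O(\log k/\log\log k)$ in [7] and to $O(\log\log k)$ in [8]. For unit durations, the optimal deterministic ratio is $e$ [14].

We use three ideas from [6]:

- treating jobs with much slack separately by earliest deadline first;
- dividing a job's slack into one budget per load level;
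- certifying a high optimal peak by a heavily covered set of times.

Our rule for spending the budgets and our construction of the certificate are different.

For rate-limited charging, a constant ratio is known for quadratic cost [15]. The Optimal Available algorithm has ratio $\alpha^\alpha$ for the cost $\sum_t x_t^\alpha$ [16].

### C. Majorization

**Definition 1.** For $\mathbf x,\mathbf y\in\mathbb R^n_{\ge0}$, we write $\mathbf x\prec_w\mathbf y$ if $\mathrm{top}_p(\mathbf x)\le\mathrm{top}_p(\mathbf y)$ for all $p\in\underline n$.

This relation implies $\|\mathbf x\|\le\|\mathbf y\|$ for every symmetric norm, that is, every norm invariant under permutations and sign changes. It also implies $\sum_t\phi(x_t)\le\sum_t\phi(y_t)$ for every nondecreasing convex $\phi$ [17]. Approximate majorization as an online criterion is due to Goel, Meyerson and Plotkin [18], who obtained logarithmic bounds for restricted assignment.

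## III. Problem Formulation and Applications

### A. From EV Charging to Online Completion

There are $n$ slots and $m$ EVs. EV $i$ has an interval $I_i\subseteq\underline n$ as its window, an integer duration $1\le r_i\le|I_i|$, and a positive integer rate $w_i$. Its *laxity* $\ell_i=|I_i|-r_i$ is the number of slots in which it can wait.

A matrix $A\in\{0,1\}^{m\times n}$ is *admissible* if each row $i$ has exactly $r_i$ ones, all in $I_i$. Its load profile $\mathbf x(A)$ has elements $x_t=\sum_iw_ia_{it}$. Given a base load $\mathbf b\ge\mathbf 0$, the valley-filling problem is
$$
\text{minimize}_{\prec}\quad \mathbf b+\mathbf x(A)\qquad\text{subject to}\quad A\text{ admissible}. \tag{1}
$$
An *online* algorithm learns $(I_i,r_i,w_i)$ at the start of the first slot of $I_i$. It fixes column $t$ at slot $t$.

The same model describes preemptive jobs in a computing cluster, where job $i$ occupies $w_i$ processors whenever it runs.

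### B. Following a Varying Supply

In the second problem, a supply $c_t\in\{0,\dots,\bar c\}$ is also revealed at the start of slot $t$. The supply is *adequate* if some admissible $A^*$ has $\mathbf x(A^*)\le\mathbf c$.

**Definition 2.** An online algorithm *achieves $(K,B)$* if, whenever the supply is adequate, its load is at most $K\mathbf c$ and each EV $i$ is left uncharged in at most $B\ell_i$ slots of $I_i$.

Thus $B=1$ means full service. In general, EV $i$ is short by at most $(B-1)\ell_i$ slots.

## IV. A Constant Price of Causality

**Theorem 1.** There is a deterministic online algorithm that always returns an admissible matrix $A$ satisfying
$$
\mathbf b+\mathbf x(A)\ \prec_w\ C\,\big(\mathbf b+\mathbf x(A^*)\big),\qquad C=13000,
$$
for every admissible $A^*$ and every $\mathbf b\ge\mathbf 0$. Its running time is polynomial in $n$ and $\sum_iw_i$.

The proof is in Appendix D. The algorithm knows neither the base load nor the cost by which it will be judged. We have not optimized $C$. By [14], no deterministic algorithm has $C<e$.

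**Corollary 1.** The same matrix $A$ is $C$-competitive for every symmetric norm of the combined load. For every nondecreasing convex $\phi$ and every admissible $A^*$,
$$
\sum_t\phi\big(b_t+x_t(A)\big)\le\sum_t\phi\big(C(b_t+x_t(A^*))\big).
$$

Taking unit rates, $\mathbf b=\mathbf 0$ and only the first of the $n$ majorization inequalities gives a constant ratio for online machine minimization with integer data.

## V. The Ladder Rule and the Online Solution

### A. The Ladder Rule

The rule acts on unit-rate *jobs* in a finer time scale, whose steps we call *ticks*. Job $j$ is present during an interval $I_j$ of ticks. It has a class $s\ge0$ and a *quota* $q_j=64^s$. There is no notion of completion here: a present job is either active or waiting.

At each tick, the rule visits the classes in increasing order. Let $\lambda_s(t)$ be the number of active jobs of class at most $s$ at tick $t$, with $\lambda_{-1}=0$. A job raises the count from $v$ to $v+1$ only after it has seen $\lambda_s$ equal to $v$ at least $q_j$ times.

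> **Algorithm 1: The ladder rule at tick $t$**
>
> 1. Set $v=0$.
> 2. For $s=0,1,2,\dots$, do Steps 3 and 4.
> 3. Scan the present jobs $j$ of class $s$, earliest arrival first, with ties broken by index. If at least $q_j$ ticks $\tau\in I_j$ with $\tau<t$ have $\lambda_s(\tau)=v$, activate $j$ and increase $v$ by one. Otherwise, stop scanning this class.
> 4. Record $\lambda_s(t)=v$.

**Example 1.** Three jobs of class $0$ arrive at ticks $1$, $1$ and $4$, and stay. The numbers of active jobs at ticks $1,\dots,5$ are $0,1,2,2,3$. The third job waits at tick $4$ because it has not yet seen the value $2$.

The following theorem is the central step. It holds for every finite family of jobs and is proven in Appendix B.

**Theorem 2.** Suppose that Algorithm 1 activates at least $H$ jobs at some tick, where $H$ is a positive integer. Then there are a nonempty set $T$ of ticks and a set $G$ of jobs such that

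1. at every tick of $T$, at least $H/8$ jobs of $G$ are present;
2. $\sum_{j\in G}q_j\le5|T|$.

To apply the rule to EVs, fix $H$ and give each EV a quota $q_i$ that is a power of $64$. Divide every slot into $2H$ ticks, and replace EV $i$ by $w_i$ jobs with its window and quota. We *select* EV $i$ in a slot if more than half of its $2Hw_i$ job–tick pairs in that slot are active. We call this the *ladder of height $H$*. All ticks of a slot can be simulated at its start, so the selection is online.

**Proposition 1.** Suppose that fewer than $H$ jobs are active at every tick. Then the selected EVs have total rate at most $2H$ in every slot, and EV $i$ is unselected in at most $q_i$ slots of its window.

*Proof.* Suppose a job $j$ of class $s$ waits at tick $t$. The scan stopped, with $v=\lambda_s(t)$, at a job that arrived no later than $j$. Hence $t$ is among the first $q_j$ ticks of $I_j$ at which $\lambda_s$ takes this value. There are at most $H$ values, so $j$ waits at most $Hq_j$ ticks.

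Each unselected slot accounts for at least $Hw_i$ of the at most $Hw_iq_i$ waiting pairs of EV $i$. This gives the second claim. Each selected EV accounts for more than $Hw_i$ of the at most $2H^2$ active pairs in the slot. This gives the first. ∎

### B. From Peaks to Majorization

A *fractional schedule* is defined like an admissible matrix, but with entries in $[0,1]$. A set of EVs is *$k$-feasible* if it has a fractional schedule of load at most $k$ in every slot. This can be tested by maximum flow.

> **Algorithm 2: An online solution to Problem (1)**
>
> Keep pools $P_k$ for $k=1,2,4,\dots$. Put each arriving EV $i$ into the first pool $P_k$ such that $w_i\le k$ and $P_k\cup\{i\}$ is $k$-feasible. The test uses the original data of all EVs ever placed in the pool.
>
> In each slot, serve three groups of each pool $P_k$ separately.
>
> 1. Charge all present EVs with $\ell_i=0$.
> 2. For the EVs with $1\le\ell_i\le r_i$, run the ladder of height $1600k$, with $q_i$ the largest power of $64$ not exceeding $\ell_i$. Charge each EV in the first $r_i$ slots in which it is selected.
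> 3. Order the present unfinished EVs with $\ell_i>r_i$ by departure, with ties broken by index. Charge the longest prefix of total rate at most $13k$.

**Proposition 2.** Algorithm 2 fully charges every EV, and the load of pool $P_k$ never exceeds $3214k$.

The proof is in Appendix C. To bound the $p$ largest loads, we choose $k$ near the average of the $p$ largest offline loads. Proposition 2 controls the pools up to $P_k$. The larger pools are controlled together: every EV that $P_k$ rejects as infeasible belongs to one congested set, whatever its arrival time.

## VI. Comparative Analysis and Generalization

### A. Comparison with Scalar Objectives

For the $\ell_\alpha$-norm, the guarantee from [16] is $\alpha$. For the peak, the guarantee from [8] is $O(\log\log k)$. Theorem 1 removes the dependence on both $\alpha$ and $k$ with one algorithm, and covers all other symmetric norms as well. For a small fixed $\alpha$, the constants in [15], [16] remain much better than ours.

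### B. Varying Supply

Majorization compares two profiles after sorting. The next theorem, proven in Appendix E, settles the comparison slot by slot.

**Theorem 3.** Let $K$ and $\bar c$ be positive integers.

1. If $K\ge64$, a deterministic online algorithm achieves $(K,B)$ with
$$B=1+12800\left(1+\frac{\log\bar c}{\log\lfloor K/32\rfloor}\right).$$
2. Every deterministic online algorithm that achieves $(K,B)$, even only for unit rates and laminar windows, has
$$B\ge\frac14\left\lfloor\frac{\log\bar c}{\log(512K)}\right\rfloor.$$

Slots without supply also force $B\ge1$. Hence the optimal $B$ is $\Theta(1+\log\bar c/\log K)$ for all $K\ge64$. In particular, the smallest achievable value of $\max\{K,B\}$ is $\Theta(\log\bar c/\log\log\bar c)$.

Theorem 3 also explains why the factor in Theorem 1 multiplies the base load. Suppose an algorithm that observes $b_t$ at slot $t$ could guarantee $\mathbf b+\mathbf x(A)/K\prec_w\mathbf b+\mathbf x(A^*)$. Taking $b_t=\bar c-c_t$, it would achieve $(K,1)$ for every $\bar c$, which is impossible.

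### C. More General Patterns

**Proposition 3.** Suppose each EV has unit rate, unit duration and two admissible slots, both revealed at the earlier one. For every positive integer $D$ and every deterministic online algorithm, there is an instance with optimal peak $1$ and online peak at least $D$.

*Proof.* Reserve $D^D$ late slots and call them live. In each of $D$ rounds, split the live slots into groups of size $D$. For each group, let $D$ EVs arrive at a fresh early slot, with the members of the group as their second slots.

If the algorithm charges all $D$ at once, stop. Offline, these EVs use their second slots. Otherwise, pick a deferred EV, keep its second slot live, and discard the rest of the group. Offline, the picked EV is charged on arrival, and the others use the discarded slots.

Live slots therefore stay empty offline, and the offline peak is $1$. After $D$ rounds, the remaining live slot carries $D$ deferred EVs. ∎

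## VII. Conclusions

The simultaneous optimality of valley filling survives, up to a constant, under banded patterns, different rates and online arrivals. The constant is lost if each EV has two windows, or if the load must follow a supply slot by slot. In the latter case, we have determined the loss up to constant factors. The best constant in Theorem 1, and the trade-off in Theorem 3 for $1<K<64$, remain open.

## Appendix

### A. Useful Definitions and Lemmas

In a fractional schedule, EV $i$ misses exactly $\ell_i$ slots' worth of charging in its window. Hence the load $\mathbf x$ satisfies
$$
\sum_iw_i\big(|X\cap I_i|-\ell_i\big)_+\le x(X)\qquad\text{for every finite }X\subset\mathbb Z. \tag{2}
$$

For a set $G$ of EVs, let $N_G(t)$ be the total rate of its members present at $t$, and put
$$
f_k(G)=\sum_{i\in G}w_ir_i-\sum_t\min\{k,N_G(t)\}.
$$
By the max-flow min-cut theorem, $G$ is $k$-feasible if and only if $f_k(F)\le0$ for all $F\subseteq G$. The function $f_k$ is supermodular because $\min\{k,\cdot\}$ is concave.

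The next lemma is a discrete form of the Hardy–Littlewood maximal inequality.

**Lemma 1.** For every finite $X\subset\mathbb Z$ and integer $\gamma\ge1$, there is a set $X^{(\gamma)}\supseteq X$ with $|X^{(\gamma)}|\le2\gamma|X|$ such that, for every interval $I$,
$$
|X^{(\gamma)}\cap I|\ge\min\{|I|,\ \gamma|X\cap I|\}.
$$

*Proof.* Let $X^{(\gamma)}$ be the union of all intervals $J$ with $\gamma|X\cap J|\ge|J|$. A minimal subfamily with the same union covers each point at most twice. This gives the size bound.

Suppose $I\not\subseteq X^{(\gamma)}$. Each maximal interval $Q$ in $I\cap X^{(\gamma)}$ has a neighboring point outside $X^{(\gamma)}$. Adding that point to $Q$ shows $\gamma|X\cap Q|<|Q|+1$, so $\gamma|X\cap Q|\le|Q|$. Now sum over $Q$. ∎

### B. Proof of Theorem 2

Let $S$ be the largest class. We construct integer-valued functions $h_S\ge h_{S-1}\ge\dots\ge h_{-1}$ on the ticks, starting from $h_S\equiv H$. Put
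$$
T_s=\{t:\lambda_s(t)\ge h_s(t)\},\qquad V_s=\sum_t|h_s(t+1)-h_s(t)|.
$$
Then $T_S\neq\emptyset$ and $V_S=0$.

*Step 1: Constructing $h_{s-1}$.* Fix $s\ge0$, and write
$$
\nu=\lambda_s-\lambda_{s-1},\qquad d=h_s-\lambda_{s-1},\qquad Z=\{t:0<d(t)\le2\nu(t)\}.
$$
For $t\in Z$, let $y(t)=\lceil d(t)/4\rceil$. Since $d(t)\ge4y(t)-3$, we have $\nu(t)\ge2y(t)-1$.

Let $j_1,j_2,\dots$ be the active jobs of class $s$ at $t$, in scanning order. Let $J(t)$ be the interval from the arrival of $j_{y(t)}$ to $t$. The *box* of $t$ has base $J(t)$, height $y(t)$, and jobs $j_1,\dots,j_{y(t)}$. These jobs are present throughout the base.

Scan $Z$ from right to left. Choose the box of $t$ unless $t$ lies in the base of an already chosen box of height at least $d(t)/8$. Define:

- $\varphi_s(t)$, the largest height of a chosen box whose base contains $t$, or zero if there is none;
- $Y_s$, the total height of the chosen boxes;
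- $G_s$, the set of their jobs.

Set $h_{s-1}=h_s-8\varphi_s$.

At least $\varphi_s(t)$ jobs of $G_s$ are present at $t$, and $|G_s|\le Y_s$. The variation of a maximum is at most the sum of the variations, so
$$
V_{s-1}\le V_s+16Y_s. \tag{3}
$$
Moreover, $T_{s-1}=\{t:d(t)\le8\varphi_s(t)\}$ contains $Z$ by construction. A tick of $T_s$ has $d\le\nu$, so either it has $d\le0$ or it lies in $Z$. Hence $T_s\subseteq T_{s-1}$.

*Step 2: Passing to disjoint boxes.* Call a chosen box *terminal* if it is the last one chosen, or if its base does not contain the right endpoint of the next one. The base of a terminal box lies strictly to the right of all bases chosen later. Terminal boxes therefore have disjoint bases.

If a box of height $y$ is not terminal, the next chosen tick $t'$ has $d(t')>8y$, so $y(t')>2y$. Heights thus more than double until a terminal box is reached. It follows that $Y_s$ is at most twice the total height of the terminal boxes.

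*Step 3: Paying for a terminal box.* Consider the box of a chosen tick $t$, with height $y$ and base $J$. We claim that either $h_s$ has variation at least $y$ on $J$, or $J$ contains at least $64^sy$ ticks of $T_{s-1}\setminus T_s$.

Suppose the variation is at most $y-1$. For each $a=y,\dots,2y-1$, job $j_a$ was activated at $t$, and it arrived no earlier than $j_y$. By the ladder rule, $J$ contains at least $64^s$ ticks $\tau$ with
$$
\lambda_s(\tau)=\lambda_{s-1}(t)+a-1.
$$
Different values of $a$ give different ticks, so there are at least $64^sy$ such ticks in total. Each satisfies
$$
h_s(t)-\lambda_s(\tau)=d(t)-a+1\in[2y-1,\ 3y+1].
$$
Therefore $g:=h_s(\tau)-\lambda_s(\tau)$ lies in $[y,4y]$. In particular, $\tau\notin T_s$.

Now $d(\tau)=g+\nu(\tau)$. If $\nu(\tau)\ge g$, then $\tau\in Z$. Otherwise, $d(\tau)<2g\le8y\le8\varphi_s(\tau)$. In both cases $\tau\in T_{s-1}$, which proves the claim.

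Summing over the disjoint terminal boxes and using Step 2 gives
$$
64^sY_s\le2\cdot64^sV_s+2\,|T_{s-1}\setminus T_s|. \tag{4}
$$

*Step 4: Summing over the classes.* Let $T=T_{-1}$ and $G=\bigcup_sG_s$. The set $T$ contains $T_S$, so it is nonempty. On $T$ we have $0\ge h_{-1}=H-8\sum_s\varphi_s$. The sets $G_s$ are disjoint, so the first assertion follows.

Put $W=\sum_{s\ge0}64^sY_s$. By (3), $V_s\le16\sum_{s'>s}Y_{s'}$, and hence $\sum_{s\ge0}64^sV_s\le\frac{16}{63}W$. Summing (4) yields $W\le\frac{32}{63}W+2|T|$. Thus
$$
\sum_{j\in G}q_j\le W\le\tfrac{126}{31}|T|\le5|T|. \qquad ∎
$$

### C. Proof of Proposition 2

The pool $P_k$ is $k$-feasible, and its rates are at most $k$. We treat its three groups in turn.

*Group 1.* These EVs are charged throughout their windows in every fractional schedule. Their load is therefore at most $k$.

*Group 2.* Let $H=1600k$. We show that fewer than $H$ jobs are active at every tick. Proposition 1 then gives load at most $3200k$, and full service because $q_i\le\ell_i$. The argument is a version of the critical-pair bound in [6].

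A job $j$ of EV $i$ has laxity $L_j=2H\ell_i$ in ticks, and $|I_j|\ge2L_j$. Copy a fractional schedule of load at most $k$ to jobs and ticks. As in (2), we obtain
$$
\sum_j\big(|X\cap I_j|-L_j\big)_+\le k|X|\qquad\text{for every finite set }X\text{ of ticks}. \tag{5}
$$

Suppose at least $H$ jobs are active at some tick. Take $T$ and $G$ from Theorem 2, and let $\mu_j=|T\cap I_j|$. Since $\ell_i<64q_i$,
$$
\sum_{j\in G}\mu_j\ge\frac{H|T|}8,\qquad\sum_{j\in G}L_j\le640H|T|.
$$
The jobs with $\mu_j<2^{-14}L_j$ contribute less than $H|T|/25$ to the first sum.

For each other job of $G$, let $\gamma$ be the least element of $\{1,2,4,\dots,2^{15}\}$ with $\gamma\mu_j\ge2L_j$. We claim that
$$
|T^{(\gamma)}\cap I_j|-L_j\ge\gamma\mu_j/4.
$$
For $\gamma=1$, the left side is at least $\mu_j/2$. For $\gamma>1$, it is at least $L_j$ by Lemma 1, and minimality of $\gamma$ gives $L_j>\gamma\mu_j/4$.

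Apply (5) to $T^{(\gamma)}$, whose size is at most $2\gamma|T|$. The jobs sharing one value of $\gamma$ then have $\sum\mu_j\le8k|T|$. There are $16$ values, so $H(\frac18-\frac1{25})\le128k$. The left side equals $136k$, a contradiction.

*Group 3.* The load is at most $13k$ by construction. Suppose EV $i$ leaves unfinished. Delete all EVs of lower priority, which does not affect the others. Call a slot *busy* if the remaining EVs of the group have load above $12k$. In any other slot, every present unfinished EV is charged.

More than half of $I_i$ is busy. Let $J\subset\mathbb Z$ be the longest interval that ends with $I_i$ and has at least a quarter of its slots busy. The total load in $J$ exceeds $3k|J|$.

Consider an EV $i'$ that is charged in $J$ and arrived $a\ge1$ slots before $J$ starts. By maximality of $J$, fewer than $a/4$ of these $a$ slots are busy. Hence
$$
\tfrac34a<r_{i'}<\tfrac12|I_{i'}|\le\tfrac12(a+|J|),
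$$
so $a<2|J|$. All EVs charged in $J$ therefore have their windows in one interval of length $3|J|$. By $k$-feasibility, their total energy is at most $3k|J|$, a contradiction.

The three groups have total load at most $k+3200k+13k=3214k$. ∎

### D. Proof of Theorem 1

Let $\mathbf x$ be the load of Algorithm 2, whose output is admissible by Proposition 2. Fix an admissible $A^*$ with load $\mathbf x^*$. Fix $p\in\underline n$, and put $E=\mathrm{top}_p(\mathbf x^*)$.

If $E<p$, the integer vector $\mathbf x^*$ has fewer than $p$ positive elements. Then $E$ is the total energy, and $\mathrm{top}_p(\mathbf x)\le E$.

Otherwise, let $k$ be the power of two with $E/p<k\le2E/p$. The average of $\mathbf x^*$ over any $p$ or more slots is at most $E/p$. Consequently,
$$
x^*(X)\ge k|X|\quad\Longrightarrow\quad|X|<p. \tag{6}
$$
We bound the contributions of three kinds of EVs to $\mathrm{top}_p(\mathbf x)$.

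*EVs in the pools $P_1,P_2,P_4,\dots,P_k$.* By Proposition 2, they contribute at most $6428kp$.

*EVs with $w_i>k$.* By (6), $A^*$ charges all of them within fewer than $p$ slots. Their total energy is thus at most $E$.

*The remaining EVs.* Each such EV $i$ was rejected by $P_k$ as infeasible. It therefore belongs to a minimal set $F$ that is not $k$-feasible. This set has $f_k(F)>0$, while $f_k\le0$ on its proper subsets.

Let $G$ maximize $f_k$ over all sets of EVs. If $F\not\subseteq G$, supermodularity gives
$$
f_k(G\cup F)\ge f_k(G)+f_k(F)-f_k(G\cap F)>f_k(G),
$$
which is impossible. So $G$ contains all the remaining EVs.

Let $T=\{t:N_G(t)>k\}$. For $i\in G$, maximality gives
$$
f_k(G)\ge f_k(G\setminus\{i\})\ge f_k(G)-w_ir_i+w_i|I_i\setminus T|.
$$
Hence $|I_i\setminus T|\le r_i$, that is, $|I_i\cap T|\ge\ell_i$. Also,
$$
0\le f_k(G)=\sum_{i\in G}w_i\big(|I_i\cap T|-\ell_i\big)-k|T|.
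$$
By (2) and (6), $|T|<p$.

Outside $T$, the EVs of $G$ have load at most $k$ per slot. By Lemma 1 and (2), the energy they receive inside $T$ is at most
$$
\sum_{i\in G}w_i\min\{r_i,|I_i\cap T|\}\le\sum_{i\in G}w_i\big(|I_i\cap T^{(2)}|-\ell_i\big)\le x^*(T^{(2)})\le4E.
$$
The first inequality uses $|I_i\cap T|\ge\ell_i$, and the last uses $|T^{(2)}|\le4p$.

Adding the three contributions gives $\mathrm{top}_p(\mathbf x)\le6429kp+5E\le12863E$. Therefore
$$
\mathrm{top}_p(\mathbf b+\mathbf x)\le\mathrm{top}_p(\mathbf b)+12863\,\mathrm{top}_p(\mathbf x^*)\le C\,\mathrm{top}_p(\mathbf b+\mathbf x^*).
$$

Only pools with $k\le2\sum_iw_i$ are used. The numbers of jobs, ticks and flow computations are thus polynomial in $n$ and $\sum_iw_i$. ∎

### E. Proof of Theorem 3

**Part 1.** Always charge the EVs of zero laxity. By adequacy, their load is at most $c_t$. Give every other EV the least power of $64$ that is at least $200\ell_i$ as its quota, so that $q_i<12800\ell_i$.

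Let $Q=\lfloor K/32\rfloor$. For each $a\ge0$, put $k=Q^{a+1}$. Run a separate ladder of height $H=14k$ on the subsequence of slots with $Q^a\le c_t<k$, and charge the selected EVs until they are full. Windows remain intervals in this subsequence. The rule never uses future departure times, so it can be run online.

An offline schedule within the supply has load at most $k$ on these slots, and leaves EV $i$ uncharged in at most $\ell_i$ of them. Hence (5) holds with $L_j=2H\ell_i\le Hq_j/100$. If $H$ jobs were ever active, Theorem 2 would give
$$
k|T|\ge\frac{H|T|}8-\frac{H|T|}{20}=\frac{21}{20}k|T|,
$$
which is impossible.

By Proposition 1, the total load is at most $c_t+28Qc_t\le Kc_t$. EV $i$ is unselected in at most $q_i$ slots of each of at most $1+\log\bar c/\log Q$ subsequences. By adequacy, at most $\ell_i$ slots of its window have zero supply. This gives the stated $B$.

**Part 2.** Let $D\ge1$ be an integer with $\omega:=(512K)^D\le\bar c$. We prove $B\ge D/4$ by averaging over a random instance. We may assume that the algorithm respects the bound $K\mathbf c$ on every input. Put $\pi=1/(256K)$, and let $R\ge2^{D+1}$ be an integer that will tend to infinity.

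*Step 1: The instance.* A *round* consists of $2^{D-z}$ slots of each type $z\in\underline D$, in a fixed order. A slot of type $z$ has supply
$$
c^{(z)}=8\omega(2\pi)^z.
$$
This is an integer between $8\cdot4^D$ and $\omega$.

There are $N=R^\omega$ rounds and $\omega$ levels of unit-rate EVs. A *unit* of level $k$ is $R^{k-1}$ rounds. Each EV has a *life*, which is a block of consecutive rounds. It also has an independent random *rank* $\rho\in\underline D$, with $\Pr(\rho\ge z)=\pi^{z-1}$.

Regard all $N$ rounds as one life of level $\omega+1$. Each life of level $k+1$ is cut from left to right into the lives of its *children* of level $k$. A child of rank $\rho$ lives for $2^\rho$ units, except that the last child is cut short when the parent's life ends. An EV $i$ of level $k$ has size $\sigma_i=2^DR^{k-1}$ and laxity $3\sigma_i$.

We hide the ranks by inserting padding slots of supply $\omega$. Every EV of level $k$ announces a window of $4^{D+1}(2^DR)^{k-1}$ slots.

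- For $k=1$, the window holds the rounds of its life, followed by padding.
- For $k>1$, it holds the windows of its at most $2^DR$ children in order, followed by padding.

The windows of level $\omega$ are consecutive. The resulting family is laminar, and at most $\omega$ EVs are present at any time.

*Step 2: The supply is adequate with probability tending to one.* In a padding slot, charge everybody. In a slot of type $z$, consider the present EVs of rank above $z$. Charge the $c^{(z)}$ of lowest level, or all of them if there are fewer.

Take an EV $i$ of level $k$ and rank $\rho$. Its life contains fewer than $2\sigma_i$ slots of types $z\ge\rho$. It misses a slot of type $z<\rho$ only if that slot is *crowded*, meaning that at least $c^{(z)}-1$ present EVs of levels at most $k-2$ have rank above $z$. For $k\le2$, there are no crowded slots.

Condition on all levels above a given one. The EV of the given level that lives in a given round has rank above $z$ with probability at most
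$$
\sum_{z'>z}2^{z'}\pi^{z'-1}\le4(2\pi)^z,
$$
by a union bound over its rank and its starting unit.

Now condition on the levels $k-1$ and above. The count defining a crowded slot is stochastically dominated by a binomial variable of mean $a=c^{(z)}/2\ge4^{D+1}$. By Chebyshev's inequality, a slot is crowded with probability at most $a/(a-1)^2\le4^{-D}$. The life of $i$ has at most $2^D\sigma_i$ slots, so the expected number of crowded ones is at most $\sigma_i/2$.

Under the same conditioning, this number is a sum of at most $2^DR$ independent terms, one per child. Each term lies in $[0,2^D\sigma_i/R]$. By Hoeffding's inequality, the sum exceeds $\sigma_i$ with probability at most $\exp(-R/(2\cdot8^D))$.

There are at most $\omega R^\omega$ EVs. Hence, with probability $1-o(1)$ as $R\to\infty$, every EV misses at most $3\sigma_i$ slots. Deleting surplus ones gives an admissible matrix within the supply.

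*Step 3: The online algorithm makes some EV wait.* Call an EV *regular* if at least $2^D$ units of its level remain in its parent's life when its own life starts. Regularity is independent of its own rank.

An uncut life has mean length at most $\sum_z2^z\pi^{z-1}\le4$ units. By Wald's identity, a parent whose life spans $L\ge R$ child units has at least $(L-2^D)/4\ge L/8$ regular children in expectation.

Let $\mathcal R$ be the set of regular EVs of rank $D$, and let $X=\sum_{i\in\mathcal R}\sigma_i$. Each $i\in\mathcal R$ lives for $\sigma_i$ rounds. Summing over the levels gives
$$
X\le\omega N,\qquad\mathbb EX\ge\pi^{D-1}2^D\omega N/8. \tag{7}
$$

Fix a type $z$ and a regular EV $i$ of rank at least $z$. The first $2^z$ units of its life contain exactly $\sigma_i$ slots of type $z$. Let $e_z(i)$ be the number of these slots in which the algorithm charges it.

With all other ranks fixed, the input up to the last of these slots is the same for every rank $\rho\ge z$ of $i$. Thus, given $\rho\ge z$, the event $\rho=D$ has probability $\pi^{D-z}$ and is independent of $e_z(i)$. The algorithm delivers at most $Kc^{(z)}2^{D-z}N$ units of energy in all slots of type $z$ together. Using (7),
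$$
\mathbb E\sum_{i\in\mathcal R}e_z(i)\le\pi^{D-z}Kc^{(z)}2^{D-z}N=8K\pi^D2^D\omega N\le\tfrac14\mathbb EX.
$$

Let $U=\sum_{i\in\mathcal R}\sum_{z=1}^D(\sigma_i-e_z(i))$. Then $\mathbb EU\ge\frac34D\,\mathbb EX$, and always $U\le D\omega N$. Slots of different types are distinct, so $U\le3BX$ whenever the supply is adequate. By Step 2,
$$
\tfrac34D\,\mathbb EX\le3B\,\mathbb EX+o(1)\,D\omega N.
$$
By (7), the ratio $\omega N/\mathbb EX$ is bounded independently of $R$. Letting $R\to\infty$ gives $B\ge D/4$. ∎
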